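# WHEN ERGODICITY OF THE MEAN IMPLIES ERGODICITY: A SHARP THRESHOLD FOR TWO-ACTION LEARNING AUTOMATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Thathachar and Oommen found necessary and sufficient conditions for a nonlinear two-action learning automaton to be Ergodic in the Mean (EM). Their theorem describes the expected action probabilities. We strengthen its conclusion to the whole distribution, under a slope condition whose constant is best possible.

Let $\kappa_*=0.27846\ldots$ be the root of $1+\kappa+\log\kappa=0$. Suppose that the reward updating function has no slope below $-\kappa_*$. Then the same conditions make the distribution of the action probabilities converge geometrically, in the Wasserstein distance, to a limit independent of the starting point. This holds in every stationary environment except those which always reward or always penalize. For every $\kappa>\kappa_*$ we construct a Lipschitz reward-penalty EM scheme with no slope below $-\kappa$ which has more than one stationary distribution in an open set of environments.

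We also give a continuous EM scheme which fails to be ergodic whenever both penalty probabilities are positive, a sufficient condition for ergodicity in a family of multiaction EM schemes, and a lower bound on the stationary variance of two-action EM schemes.

**Index Terms:** Learning Automata, Ergodicity of the Mean, Convergence in Distribution, Nonlinear Schemes, Coupling.

## I. INTRODUCTION

A variable structure learning automaton chooses its actions at random and revises their probabilities after each reward or penalty. The vector of action probabilities is then a Markov process. Some schemes drive this process into an absorbing state. Others are meant to forget their starting point, which is useful when the environment may change. The mean can forget the starting point, or the whole distribution can, and we need a definition for each.

**Definition I** [1]: A scheme is *Ergodic in the Mean* (EM) if, whenever all penalty probabilities lie in $(0,1)$, there is an ergodic stochastic matrix $Q$ such that $E[p(n+1)]=Q^TE[p(n)]$ for every initial distribution of the action probability vector $p$.

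**Definition II**: A scheme is *ergodic* in an environment if the distribution of $p(n)$ converges weakly to the same limit $\mu$ from every starting point. It is *geometrically ergodic* if there are $C<\infty$ and $\zeta<1$ such that
$$\Big|E[f(p(n))]-\int f\,d\mu\Big|\le C\zeta^n$$
for every $n$, every starting point and every $f$ with Lipschitz constant at most one.

Thathachar and Oommen [1, Theorem I] characterized the symmetric two-action EM schemes, and later extended the characterization to several actions [2]. These characterizations concern the mean. The design of nonlinear schemes in [1], however, rests on the variance of a limiting distribution. Whether the conditions for EM produce such a distribution is not settled there.

The usual routes to ergodicity assume contraction. Norman [3] treats distance diminishing operators. Barnsley, Demko, Elton and Geronimo [4] treat maps which contract strictly on the average and whose probabilities are bounded away from zero; later work is surveyed in [5]. Results without such contraction include those of Czudek [6] for certain piecewise linear homeomorphisms, and of Brofferio, Oppelmayer and Szarek [7] for noninvertible maps chosen independently of the state. The maps of an EM scheme may expand, fold, or be translations on most of the interval. Their probabilities depend on the state and vanish at the endpoints.

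In this paper we show that, for two actions, the conditions for EM supply the contraction themselves, provided that the reward updating function has no slope below $-\kappa_*$ (Theorem I). No upper bound on the slopes is assumed, and the steps need not be small. In particular every EM scheme with a nondecreasing updating function is covered. We then show that the theorem is false with any larger constant (Theorem III). Thus ergodicity of the mean alone does not imply ergodicity, and it does not even determine the stationary variance.

After fixing notation we prove the positive results in Section II and construct the nonergodic schemes in Section III. Section IV treats the variance, and Section V gives a numerical example.

### I.1 Fundamentals

The automaton has actions $a_1,\dots,a_R$. At time $n$ it chooses $a_i$ with probability $p_i(n)$, and this choice is penalized with probability $c_i$. We call the environment *nondegenerate* if at most one $c_i$ is $0$ and not all the $c_i$ are $1$. For $R=2$ this excludes only $(0,0)$ and $(1,1)$.

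The vector $p(n)$ lies in the simplex $S$ with vertices $e_1,\dots,e_R$. We use the norm $\|v\|=(\frac12\sum v_i^2)^{1/2}$. Then $S$ has diameter one and $\|p-e_k\|\le1-p_k$. For $R=2$ we have $\|p-q\|=|p_1-q_1|$.

We write $Pf(p)=E[f(p(1))\mid p(0)=p]$. We use the Krylov–Bogolyubov theorem: if $P$ preserves the continuous functions on $S$, then the averages of the distributions of $p(0),\dots,p(n-1)$ have weak limit points, and every such limit is stationary.

### I.2 The EM Schemes

The two-action scheme of [1] is given, for $i\ne j$, by
$$p_i(n+1)=\begin{cases}\phi(p_i)&\text{if $a_i$ is chosen and penalized,}\\ 1-\theta(p_j)&\text{if $a_i$ is chosen and rewarded,}\end{cases}\tag{1}$$
with $p_j(n+1)=1-p_i(n+1)$. Here $\phi$ and $\theta$ are Borel functions with $0\le\phi\le1$ and $0\le\theta(x)\le x$. The scheme is of *reward-penalty type* if also $\phi(x)\le x$.

Theorem I of [1] states that the scheme is EM if and only if, for some $d<1$,
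$$\frac{\theta(x)}x=\frac{\theta(1-x)}{1-x}=:w(x)\quad(0<x<1),\qquad \phi(x)+\theta(1-x)=d\quad(0<x\le1).\tag{2}$$
The argument does not need $\phi(x)\le x$. Indeed, with $x=p_1$, the conditional mean of $x(n+1)$ is
$$x+\{(1-x)\theta(x)-x\theta(1-x)\}-c_1x\{1-\phi(x)-\theta(1-x)\}+c_2(1-x)\{1-\phi(1-x)-\theta(x)\}.$$
Each term must be affine in $x$, and its values at the endpoints then give (2).

Put $\delta=1-d\in(0,1]$, $u=1-w$, and
$$A(x)=1-\theta(1-x)=x+(1-x)u(x),\qquad B(x)=\theta(x)=x-xu(x).\tag{3}$$
An EM scheme moves from $x$ to
$$\begin{array}{llll}A(x)&\text{with prob. }x(1-c_1),\qquad&A(x)-\delta&\text{with prob. }xc_1,\\ B(x)&\text{with prob. }(1-x)(1-c_2),\qquad&B(x)+\delta&\text{with prob. }(1-x)c_2.\end{array}\tag{4}$$
Conversely, every Borel function $u:[0,1]\to[0,1]$ with $u(x)=u(1-x)$ and $A\ge\delta$ defines an EM scheme. The values $u(0)$ and $u(1)$ do not affect the process.

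We also use an $R$-action version, in the spirit of [2]. Let $w:S\to[0,1]$ be continuous, let $u=1-w$, and let $\delta_{ij}>0$ for $i\neq j$. When $a_i$ is chosen, $p$ moves to
$$\begin{array}{ll}T_i(p)=w(p)p+u(p)e_i&\text{on a reward,}\\ T_i(p)+\sum_{j\ne i}\delta_{ij}(e_j-e_i)&\text{on a penalty.}\end{array}\tag{5}$$
These vectors are required to lie in $S$ for all $p$ and $i$, and we put $\delta=\min\delta_{ij}$. Since $\sum p_iT_i(p)=p$, the scheme is EM, with $Q_{ij}=c_i\delta_{ij}$ for $i\ne j$. A scheme (4) with continuous $u$ is a special case.

## II. EM SCHEMES WHICH ARE ERGODIC

We begin with two lemmas on the schemes (5). The first says that the automaton can be steered towards a vertex, whatever $w$ may be.

**Lemma I**

In a nondegenerate environment choose $k$ with $c_k$ smallest, and put
$$\varepsilon=\delta/2,\qquad \rho=\varepsilon\min\{1-c_k,\ \min_{j\ne k}c_j\}>0.$$
Then, from every starting point, $\Pr[\,1-p_k(n)\le(1-\varepsilon)^n\,]\ge\rho^n$.

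**Proof:** It suffices to show that one step multiplies $1-p_k$ by at most $1-\varepsilon$ with probability at least $\rho$.

If $p_ku(p)\ge\varepsilon$, then $p_k\ge\varepsilon$ and $u(p)\ge\varepsilon$. A rewarded choice of $a_k$ has probability at least $\rho$, and it multiplies $1-p_k$ by $1-u(p)$.

If $p_ku(p)<\varepsilon$, a penalized choice of any $a_j$ with $j\ne k$ changes $p_k$ to $p_k-p_ku(p)+\delta_{jk}>p_k+\varepsilon$. This number is at most one, so $1-p_k>\varepsilon$. Such a choice therefore has probability at least $\rho$, and it reduces $1-p_k$ by more than $\varepsilon$. ∎

We couple two copies $p(n)$ and $q(n)$ of the process as follows. With probability $\min(p_i,q_i)$ both choose $a_i$ and receive the same response. With the remaining probability they choose from their residual distributions and receive independent responses.

Let $H_n=\|p(n)-q(n)\|$ and $h=H_0$. If both copies choose $a_i$, the penalty terms cancel and $H_1=\|T_i(p)-T_i(q)\|$. Let
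$$U=\{p:\max_ip_i\ge1-\delta/2\}.$$

The next lemma needs contraction only on $U$. The second half of its proof is the weak Harris argument of Hairer, Mattingly and Scheutzow [8].

**Lemma II**

Suppose that there are $\gamma,\eta\in(0,\frac12]$ and $K\ge1$ such that, for all starting points $p,q$,
$$E[H_1]\le Kh,\tag{6}$$
$$E[H_1^\gamma]\le(1-\eta\mathbf 1_U(p))\,h^\gamma+Kh.\tag{7}$$
If the environment is nondegenerate, the scheme (5) is geometrically ergodic, with constants depending only on $\gamma,\eta,K,\delta$ and $\rho$.

**Proof:** Choose $L\ge1$ with $(1-\varepsilon)^L\le\varepsilon$, and put $Y=1-\eta\mathbf 1_U(p(L))$. Then $Y\ge\frac12$, and $E[Y]\le1-\eta\rho^L$ by Lemma I.

Iterating (6) and (7) gives $E[H_L]\le K^Lh$ and $E[H_L^\gamma]\le h^\gamma+LK^Lh$. Let $M=L+1$. Conditioning at time $L$ and using (7) again,
$$E[H_M^\gamma/Y]\le E[H_L^\gamma]+2KE[H_L]\le h^\gamma+(L+2)K^Mh.$$
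By the Cauchy–Schwarz inequality,
$$\big(E[H_M^{\gamma/2}]\big)^2\le E[Y]\,E[H_M^\gamma/Y]\le(1-\eta\rho^L)\big(1+(L+2)K^Mh^{1-\gamma}\big)h^\gamma.$$
Hence there are $h_1\in(0,1]$ and $\zeta_1<1$ such that
$$E[H_M^{\gamma/2}]\le\zeta_1h^{\gamma/2}\qquad\text{whenever }h<h_1.\tag{8}$$

Define
$$D(p,q)=\min\{1,(\|p-q\|/h_1)^{\gamma/2}\},\qquad [f]=\sup_{p\ne q}\frac{|f(p)-f(q)|}{D(p,q)}.$$
If $h<h_1$, then (8) gives $|P^Mf(p)-P^Mf(q)|\le\zeta_1[f]D(p,q)$. If $h\ge h_1$, the difference is at most $[f]=[f]D(p,q)$. Thus $[P^Mf]\le[f]$.

Choose $J\ge1$ with $(1-\varepsilon)^{JM}\le h_1/4$. For $h<h_1$, applying the first bound to $P^{(J-1)M}f$ gives
$$|P^{JM}f(p)-P^{JM}f(q)|\le\zeta_1[f]D(p,q).$$
For $h\ge h_1$, run the two copies independently. By Lemma I, with probability at least $\rho^{2JM}$ both are within $h_1/4$ of $e_k$ at time $JM$. The same bound therefore holds with $\zeta_1$ replaced by
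$$\zeta_2=1-\rho^{2JM}(1-2^{-\gamma/2}).$$
So $[P^{JM}f]\le\zeta_3[f]$, where $\zeta_3=\max(\zeta_1,\zeta_2)<1$.

If $f$ has Lipschitz constant at most one, then $[f]\le1$. Since $P$ does not increase oscillation, the oscillation of $P^nf$ is at most $\zeta_3^{\lfloor n/(JM)\rfloor}$. A stationary $\mu$ exists because $w$ is continuous. The lemma follows from $\int P^nf\,d\mu=\int f\,d\mu$. ∎

We now prove the main result.

**Theorem I**

Let $\kappa_*$ be the root of $1+\kappa+\log\kappa=0$, and let the scheme (1) satisfy
$$\theta(y)-\theta(x)\ge-\kappa_*(y-x)\qquad(0<x<y<1).\tag{9}$$
Then the conditions (2) are necessary and sufficient for the scheme to be both EM and geometrically ergodic in every nondegenerate environment. The constants $C$ and $\zeta$ can be chosen to depend only on $d$, $c_1$ and $c_2$.

**Proof:** Necessity is the result of [1]. Assume (2). We shall verify the hypotheses of Lemma II.

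*An identity for the slopes.* For $0<x<y<1$ put $h=y-x$ and
$$r_1=x,\qquad r_2=1-y,\qquad\alpha=\frac{A(y)-A(x)}h,\qquad\beta=\frac{B(y)-B(x)}h.$$
Copies started at $x$ and $y$ both choose $a_i$ with probability $r_i$, and they choose differently with probability $h$. By (3) and (9), $\alpha,\beta\ge-\kappa_*$.

Subtract the identity $xA(x)+(1-x)B(x)=x$ from the same identity at $y$, and divide by $h$. This gives $r_1\alpha+r_2\beta+A(y)-B(x)=1$, that is,
$$r_1(\alpha-1)+r_2(\beta-1)=-g,\qquad g=(1-y)u(y)+xu(x)\ge0.\tag{10}$$

In particular $-\kappa_*\le\alpha\le(1+\kappa_*)/x$. Hence $A$, and with it $u$, is continuous on $(0,1)$. The function $A(x)+\kappa_*x$ is monotone and bounded, so $u$ has a limit at $0$, and by symmetry at $1$. Define $u(0)$ and $u(1)$ by these limits. The scheme is now of the form (5), and (10) and the bounds $\alpha,\beta\ge-\kappa_*$ hold for $0\le x<y\le1$.

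Since $A(y)\ge\delta$ and $B(x)\le1-\delta$, the two terms of $g$ are at least $\delta-y$ and $\delta-(1-x)$ respectively. Therefore
$$g\ge\delta-h-\min(r_1,r_2).\tag{11}$$

Take
$$\gamma=\delta^2/36,\qquad\eta=\gamma\delta/16,\qquad K=4/\delta.$$
We have $|\alpha|\le\alpha+2\kappa_*$, and likewise for $\beta$. So (10) gives $E[H_1]\le(1+2\kappa_*)h+h\le Kh$, which is (6). If $h>\delta/4$, then (7) is trivial because $H_1\le1$. Assume from now on that $h\le\delta/4$.

*An elementary inequality.* Let $\Phi(z)=1+\gamma(z-1)-|z|^\gamma$. We claim that
$$\Phi(z)\ge\gamma(\sqrt z-1)^2\quad(z\ge0),\qquad\Phi(z)\ge-\gamma^2\quad(-\kappa_*\le z<0).\tag{12}$$
The first bound follows from $(\sqrt z)^{2\gamma}\le1+2\gamma(\sqrt z-1)$. For the second, $\Phi$ is increasing on the negative axis and $\kappa_*=e^{-(1+\kappa_*)}$. Hence
$$\Phi(z)\ge1-\gamma(1+\kappa_*)-e^{-\gamma(1+\kappa_*)}\ge-\tfrac12\gamma^2(1+\kappa_*)^2\ge-\gamma^2.$$
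This is where the exact value of $\kappa_*$ is used.

*Verification of (7).* We have $E[H_1^\gamma]\le\Sigma\,h^\gamma+h$, where by (10)
$$\Sigma:=r_1|\alpha|^\gamma+r_2|\beta|^\gamma=r_1+r_2-\gamma g-r_1\Phi(\alpha)-r_2\Phi(\beta).\tag{13}$$

If $g\ge\delta/8$, then (12) gives $\Sigma\le1-\gamma\delta/8+\gamma^2\le1-\eta$, and (7) holds.

If $g<\delta/8$, then $r_1,r_2>5\delta/8$ by (11). Neither starting point is then in $U$, and we need only show $\Sigma\le1$. This is clear from (12) and (13) if $\alpha,\beta\ge0$. Suppose that $\alpha<0$; the case $\beta<0$ is symmetric. By (10),
$$r_2(\beta-1)=r_1(1-\alpha)-g>\delta/2.$$
Consequently
$$r_2\Phi(\beta)\ge\gamma\big(\sqrt{r_2+\delta/2}-\sqrt{r_2}\big)^2\ge\gamma(\delta/6)^2=\gamma^2\ge-r_1\Phi(\alpha).$$
So $\Sigma\le1$ here too. Lemma II now gives the theorem. ∎

For more than two actions the identity $\sum p_iT_i(p)=p$ can be used in another way, as an orthogonality relation.

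**Theorem II**

Let $R\ge2$, and suppose that the scheme (5) satisfies
$$|\arccos w(p)-\arccos w(q)|\le\sqrt2\,\|p-q\|\qquad(p,q\in S).$$
Then it is geometrically ergodic in every nondegenerate environment.

**Proof:** We have
$$T_i(p)-T_i(q)=w(p)(p-q)+(w(p)-w(q))(q-e_i).$$
Also $\sum q_i(q-e_i)=0$ and $\sum q_i\|q-e_i\|^2=\frac12(1-\sum q_i^2)\le\frac12(1-1/R)$.

Put $\sigma=\sqrt{1-w(p)^2}$, so that $\sigma^2\ge u(p)$. The mean value theorem for the cosine gives $|w(p)-w(q)|\le\sqrt2h(\sigma+\sqrt2h)$. Hence
$$\sum_iq_i\|T_i(p)-T_i(q)\|^2\le h^2\Big[1-\sigma^2+\Big(1-\frac1R\Big)(\sigma+\sqrt2h)^2\Big]\le h^2\Big[1-\frac{u(p)}R+5h\Big].\tag{14}$$

The copies choose different actions with probability $\frac12\sum|p_i-q_i|\le Rh$. By (14), Jensen's inequality and $z^{1/4}\le1+(z-1)/4$,
$$E[H_1]\le(R+3)h,\qquad E[H_1^{1/2}]\le\Big(1-\frac{u(p)}{4R}\Big)h^{1/2}+(R+2)h.$$

If $p\in U$, some $p_j$ is at most $\delta/2$. The penalty update for $a_j$ lies in $S$, so $p_j+u(p)(1-p_j)\ge\delta$, and hence $u(p)\ge\delta/2$. Lemma II applies with $\gamma=\frac12$, $\eta=\delta/(8R)$ and $K=R+3$. ∎

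**Remarks:**

(1) The nonlinear schemes simulated in [1] have $w=a+bp_1p_2$. For these, $\theta'(x)=a+b(2x-3x^2)\ge a-|b|$. Theorem I therefore applies to every such scheme with $|b|\le a+\kappa_*$.

(2) Both degenerate environments must be excluded from Theorem I. If $c_1=c_2=0$, both endpoints are absorbing. If $c_1=c_2=1$, the scheme (17) below with $\kappa=\kappa_*$ has period two on the multiples of $\delta$.

(3) The hypothesis of Theorem II holds if $w\le a<1$ and the Euclidean Lipschitz constant of $w$ is at most $\sqrt{1-a^2}$. This bound does not involve $R$.

## III. EM SCHEMES WHICH ARE NOT ERGODIC

We construct schemes which preserve a finite grid but, on the average, push nearby points away from it.

Let $N\ge3$, $\delta=1/N$, $d=1-\delta$ and $\Lambda=\{0,\delta,2\delta,\dots,1\}$. Let $u$ be continuous on $[0,1]$, with $u(x)=u(1-x)$, and suppose that:

- (i) $u=0$ on $[\delta,1-\delta]$, and $u=\delta$ in a neighbourhood of $0$;
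- (ii) $(\delta-x)/(1-x)<u(x)\le\delta$ for $0<x<\delta$;
- (iii) $(1-x)u(x)/(\delta-x)\to1+\kappa$ as $x\uparrow\delta$, where $0<\kappa\le\infty$.

Then $A(x)\ge\delta$ and $\phi(x)=A(x)-\delta\le x$. So $u$ defines an EM scheme of reward-penalty type.

By (i), a process started on $\Lambda$ stays on it. By (ii), $A(x)\in(\delta,2\delta)$ and $B(x)\in(0,\delta)$ for $0<x<\delta$. Together with (i) and symmetry, this shows that a process started off $\Lambda$ stays off it.

Let $c_1,c_2>0$ and $m=c_2/(c_1+c_2)$. From $i\delta$ the process moves up by $\delta$ with probability $(1-i/N)c_2$, and down by $\delta$ with probability $(i/N)c_1$. The binomial distribution $\pi_i=\binom Nim^i(1-m)^{N-i}$ on $\Lambda$ is stationary, since
$$W_i:=\pi_i\Big(1-\frac iN\Big)c_2=\pi_{i+1}\frac{i+1}Nc_1\qquad(0\le i\le N-1).$$
Define $F$, $G$ and $\chi$ by
$$\frac1F=\frac{c_1}{W_0}+\sum_{i=1}^{N-2}\frac1{W_i}+\frac{c_2}{W_{N-1}},\tag{15}$$
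$$G=\log\kappa+(N-1)\log\Big(1+\frac{1+\kappa}{N-1}\Big),\qquad\chi=2FG+(\pi_0+\pi_N)\log d,\tag{16}$$
with $\chi=\infty$ if $\kappa=\infty$.

The number $\chi$ is the mean rate at which the logarithm of a small distance from $\Lambda$ grows. To pass from $\chi>0$ to a second stationary distribution we use an average Lyapunov function, as in the theory of stochastic persistence [9]. Related arguments for interval maps appear in [10].

**Lemma III**

If $c_1,c_2>0$ and $\chi>0$, there is a stationary distribution which gives positive mass to $Z=(0,\delta)\cup(1-\delta,1)$. It differs from $\pi$, so the scheme is not ergodic.

**Proof:** Write $x\notin\Lambda$ as $i\delta+t$ with $-\delta/2<t\le\delta/2$. Give $x$ the label $\omega(x)=(i,\operatorname{sign}t)$. The possible labels are $(i,+)$ for $0\le i\le N-1$ and $(i,-)$ for $1\le i\le N$. Suppose first that $\kappa<\infty$.

*The motion near the grid.* For small $|t|$, the index $i$ falls by one when $a_1$ is penalized, rises by one when $a_2$ is penalized, and is otherwise unchanged. By (3) and (i)–(iii), the offset $t$ changes as follows.

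- At $(0,+)$ and $(N,-)$ it is multiplied by $d$.
- At $(1,-)$, choosing $a_1$ multiplies it by a factor tending to $-\kappa$ as $t\to0$. Choosing $a_2$ multiplies it by a factor tending to $1+(1+\kappa)/(N-1)$.
- At $(N-1,+)$ the same holds with the actions interchanged.
- At all other labels it is unchanged.

As $t\to0$, the transition probabilities of the label tend to those of a finite irreducible chain $\bar P$. In this chain $a_1$ is chosen with probability $i/N$. The sign changes exactly when $a_1$ is chosen at $(1,-)$ or $a_2$ is chosen at $(N-1,+)$.

The expected increment of $\log|t|$ tends to a limit $\ell(\omega)$. It equals $\log d$ at $(0,+)$ and $(N,-)$, equals $G/N$ at $(1,-)$ and $(N-1,+)$, and is zero elsewhere.

*The mean of $\ell$.* Let $\nu$ be the stationary distribution of $\bar P$. Its marginal in $i$ is $\pi$. The flows between the two signs balance, so
$$\nu(1,-)/N=\nu(N-1,+)/N=:F'.$$
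Put $v_i=\nu(i,+)/\pi_i$. Then $v_0=1$ and $v_{N-1}=c_2F'/W_{N-1}$. Balancing the flows into and out of $\{(j,+):j\le i\}$ gives
$$(v_0-v_1)W_0=c_1F',\qquad(v_i-v_{i+1})W_i=F'\quad(1\le i\le N-2).$$
Summing the differences $v_i-v_{i+1}$ and comparing with (15) shows that $F'=F$. Hence $\sum_\omega\nu(\omega)\ell(\omega)=\chi$.

*A second stationary distribution.* The function $\ell-\chi$ has mean zero under $\nu$, so there is a function $\psi$ on the labels with $\bar P\psi-\psi=\ell-\chi$. For $x\notin\Lambda$ put
$$V(x)=-\log|t|+\psi(\omega(x)).$$
This function is bounded below, and $\limsup(PV-V)\le-\chi$ as $t\to0$.

If $\kappa=\infty$, the chain $\bar P$ is the same, and both factors at $(1,-)$ and $(N-1,+)$ tend to infinity in absolute value. In that case define $\ell$, $\chi$ and $\psi$ from a finite value of $\kappa$ large enough to make $\chi>0$. The same bound on the upper limit follows.

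In either case there is $t_0>0$ such that $PV-V\le-\chi/2$ for $0<|t|<t_0$. Let $\Gamma$ be the compact set of points at distance at least $t_0$ from $\Lambda$. Its images under the four maps in (4) are compact and disjoint from $\Lambda$. Hence $PV-V$ is bounded above on $\Gamma$, and for some $C_0>0$,
$$PV-V\le-\chi/2+C_0\mathbf 1_\Gamma\qquad\text{off }\Lambda.$$

Start at a point off $\Lambda$, take expectations, and sum over time. Since $V$ is bounded below,
$$\liminf_{n\to\infty}\frac1n\sum_{j<n}\Pr[x(j)\in\Gamma]\ge\frac\chi{2C_0}.$$
Any weak limit $\mu$ of the averaged distributions is stationary, and $\mu(\Gamma)>0$ because $\Gamma$ is closed.

Finally, from any point outside $\Lambda\cup Z$, repeated penalized choices of $a_1$ lead into $Z$ within $N$ steps with positive probability. Stationarity therefore gives $\mu(Z)>0$. ∎

**Theorem III**

(a) Let $\kappa>\kappa_*$ and $0<c<1$. There is an EM scheme (1) of reward-penalty type, with Lipschitz updating functions and
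$$\theta(y)-\theta(x)\ge-\kappa(y-x)\qquad(0\le x<y\le1),$$
which has more than one stationary distribution in every environment in a neighbourhood of $(c,c)$. Thus $\kappa_*$ cannot be replaced by a larger constant in Theorem I.

(b) For every integer $N\ge3$ there is an EM scheme (1) of reward-penalty type, with $d=1-1/N$ and continuous updating functions, which has more than one stationary distribution in every environment with $c_1,c_2>0$.

**Proof:** In both parts we define $u$ on $[0,\delta]$, set it to zero on $[\delta,1-\delta]$, and extend it by symmetry.

(a) Take
$$u(x)=\min\Big\{\delta,\ (1+\kappa)\frac{\delta-x}{1-x}\Big\}\qquad(0\le x\le\delta).\tag{17}$$
This function is Lipschitz and satisfies (i)–(iii).

On $[0,\delta]$ the function $u$ is nonincreasing, so $\theta(x)=x(1-u(x))$ is nondecreasing. On $[\delta,1-\delta]$ we have $\theta(x)=x$. On $[1-\delta,1]$ the slopes of $\theta(x)=1-A(1-x)$ are $d$ and $-\kappa$, because
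$$A(x)=\delta+\min\{dx,\ \kappa(\delta-x)\}\qquad(0\le x\le\delta).$$
The slope bound follows.

Let $c_1=c_2=c$. Then $W_i=c\,2^{-N}\binom{N-1}i$. Since $\binom{N-1}i\ge N-1$ for $1\le i\le N-2$, equation (15) gives $1/F\le2^N(2+1/c)$. As $N\to\infty$,
$$G\to1+\kappa+\log\kappa,$$
which is positive precisely because $\kappa>\kappa_*$. Using $-\log d\le1/(N-1)$, we obtain for all large $N$
$$\chi\ge2^{1-N}\Big[\frac{cG}{1+2c}-\frac1{N-1}\Big]>0.$$
Fix such an $N$. By continuity, $\chi$ remains positive in a neighbourhood of $(c,c)$, and Lemma III applies.

(b) Take $u(x)=\min\{\delta,\sqrt{\delta-x}\}$ on $[0,\delta]$. Condition (i) is clear. Condition (ii) holds because $(1-x)\delta>\delta-x$ and $(1-x)^2>\delta-x$ on $(0,\delta)$. Condition (iii) holds with $\kappa=\infty$. Lemma III therefore applies whenever $c_1,c_2>0$. ∎

**Remark:** The range of environments in (b) cannot be enlarged among the nondegenerate ones. If exactly one $c_i$ is zero, the mean of every EM scheme tends to a vertex, and so does its distribution.

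## IV. VARIANCE OF EM SCHEMES

We now draw the consequences for the variance, which is the design criterion of [1]. Put $s=c_1+c_2$.

**Theorem IV**

In a nondegenerate environment, every stationary distribution $\mu$ of an EM scheme (1) has mean $m=c_2/s$ and variance
$$\operatorname{Var}_\mu=\frac{\delta c_1c_2(2-s)}{s^2(2-\delta s)}+\frac1{\delta s(2-\delta s)}\int x(1-x)(u-\delta s)^2\,d\mu.\tag{18}$$
Equivalently,
$$\operatorname{Var}_\mu=\frac{\delta c_1c_2}{s^2}-\frac1{2\delta s}\int x(1-x)\,u\,(2\delta s-u)\,d\mu.\tag{19}$$

**Proof:** By (4), $E[x(n+1)\mid x]=m+(1-\delta s)(x-m)$, so the mean is $m$.

Given also the action, the conditional means are $A(x)-\delta c_1$ and $B(x)+\delta c_2$. They differ by $u(x)-\delta s$. Therefore
$$\operatorname{Var}[x(n+1)\mid x]=x(1-x)(u-\delta s)^2+\delta^2\{xc_1(1-c_1)+(1-x)c_2(1-c_2)\}.$$
Stationarity gives
$$\{1-(1-\delta s)^2\}\operatorname{Var}_\mu=\int x(1-x)(u-\delta s)^2\,d\mu+\frac{\delta^2c_1c_2(2-s)}s,$$
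which is (18). Expanding the square and using $\int x(1-x)\,d\mu=c_1c_2/s^2-\operatorname{Var}_\mu$ gives (19). ∎

**Corollary I**

For an EM scheme satisfying (9) in a nondegenerate environment, the variance of $p_1(n)$ has a limit independent of the initial distribution. This limit is at least
$$\frac{\delta c_1c_2(2-s)}{s^2(2-\delta s)}.$$
If $1\le s\le1/\delta$, the bound is attained by the linear scheme $w\equiv1-\delta s$.

**Proof:** The limit exists by Theorem I, and the bound follows from (18). If $1\le s\le1/\delta$, the constant $u=\delta s$ lies in $[\delta,1]$. It therefore defines an EM scheme satisfying (9), and the integral in (18) vanishes. ∎

**Corollary II**

Under the hypotheses of Lemma III, if $\frac12<s<2$, the scheme has two stationary distributions with the same mean and different variances.

**Proof:** We have $u\le\delta<2\delta s$. The integrand in (19) is thus positive on $Z$ and zero elsewhere. Its integral is zero for $\pi$ and positive for the distribution of Lemma III. ∎

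**Remark:** The minimizing constant $w=1-\delta s$ differs from the value $a_{opt}$ printed in [1, Corollary II.1]. For $s=1$ and $d=0.74$ the two values are $0.74$ and about $0.59$. The variance formula of [1, Theorem IV] gives about $0.149\,c_1c_2$ and $0.189\,c_1c_2$ for them, in agreement with Corollary I.

## V. A NUMERICAL EXAMPLE

Take the environment $c_1=0.2$, $c_2=0.8$ used for the simulations in [1]. Take the scheme (17) with $N=3$ and $\kappa=12$, so that $d=2/3$. Then
$$\pi=(0.008,\ 0.096,\ 0.384,\ 0.512),\qquad(W_0,W_1,W_2)=(0.0064,\ 0.0512,\ 0.1024).$$
Equations (15) and (16) give $1/F=58.59375$, $G=\log675$, and
$$\chi=\frac{2\log675}{58.59375}-0.52\log1.5\approx0.0115>0.$$

From every starting point the mean of $p_1(n)$ tends to $0.8$, and its error is multiplied by $2/3$ at each step. From a starting point in $\{0,\frac13,\frac23,1\}$ the variance tends to $0.16/3$. By Corollary II the same automaton also has a stationary distribution with mean $0.8$ and a strictly smaller variance.

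## VI. CONCLUSIONS

For two-action schemes whose reward updating function has no slope below $-\kappa_*$, the conditions of Thathachar and Oommen give geometric convergence of the whole distribution in every nondegenerate environment. The constants depend only on $d$ and the penalty probabilities. With any larger constant in place of $\kappa_*$ the statement is false, even for Lipschitz schemes of reward-penalty type.

The constant $\kappa_*$ is sharp as a bound valid for all $d$ and all nondegenerate environments. We have not determined the best constant for a fixed $d$, or for a fixed environment with $c_1\ne c_2$. The nonergodic schemes above are not differentiable, and we do not know whether a smooth EM scheme can fail to be ergodic in a nondegenerate environment. For more than two actions, Theorem II is a sufficient condition only.
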